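# DENOISED LEAST SQUARES ESTIMATORS: THE BEST ATTAINABLE RATE OVER CONVEX AND SOLID SIGNAL CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A common remedy for measurement noise is to denoise each series separately and then run least squares. We find how accurate this can be with the best possible denoisers. The targets are the variances and the covariance of the noise-free series, which need not be exactly linearly related. The errors are sub-Gaussian with a known scale bound and unknown dependence. The signals lie in a known bounded class that is either symmetric and convex, or solid (closed under shrinking coefficients in an orthonormal basis). Up to constants, the best worst-case error is $n^{-1/2}$ plus the squared-error rate of the best convex sieve, and a convex projection attains it. This gives a necessary and sufficient condition for root-$n$ accuracy. On convex classes the method is within a power of a logarithm of the best estimator that uses the raw series jointly. On solid classes it does no better than on their convex hulls. For sparse signals and pulsing schedules the resulting loss can be polynomial in $n$, even with independent normal errors of known variance.

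*Key words and phrases:* Convex sieve, errors in variables, minimax rate, plug-in estimator, preprocessing, wavelets.

## 1. Introduction

Ordinary least squares is inconsistent when a regressor is measured with noise. For variables that are functions of time, Cai, Naik and Tsai (2000) proposed denoising each series and fitting the regression to the results. They proved that these denoised least squares (DLS) estimators are consistent whenever the denoisers are. Cui, He and Zhu (2002) obtained limiting distributions for kernel denoisers.

The method was designed for rough signals, such as the on-off pulses of an advertising schedule, and it was implemented with the wavelet shrinkage of Donoho and Johnstone (1994). For such signals the consistency proof only bounds the error of DLS by the root mean square error of the denoisers. This leaves three questions. Can a better denoiser improve the bound? Which denoiser should be used? How much is lost by cleaning each series without seeing the others? The last question matters when, as with commercial survey data, the series come from different suppliers.

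We answer these questions for sub-Gaussian errors with unknown dependence, and for every bounded signal class that is symmetric and convex, or solid. Our main result determines, up to universal constants, the smallest worst-case error of the DLS variances and covariance over *all* pairs of denoisers. Projection on a convex set is always optimal, so a solid class is exactly as hard as its convex hull. Estimators that use the raw series jointly have no such limitation. For example, for schedules with $m$ jumps the best DLS error is $n^{-1/2}+(m/n)^{2/3}$, while a joint estimator attains $n^{-1/2}+(m/n)\log(n/m)$.

Several lines of work are close to ours. Bickel and Ritov (2003) studied when one nonparametric estimator can be plugged into many functionals. Shen (1997) used the optimality conditions of a sieve estimator to remove plug-in bias, as our upper bound does. Rates for least squares on convex sets and sieves are in Birgé and Massart (1993) and Chatterjee (2014), and minimax rates for bounded convex sets are in Neykov (2023). Blocker and Meng (2013) discuss the information lost in separate preprocessing. Balakrishnan, Kennedy and Wasserman (2023) give limits for functional estimation from a black-box pilot estimate. Comminges, Collier, Ndaoud and Tsybakov (2021) and Wang, Yang and Tsybakov (2024) show that unknown or correlated noise slows the estimation of a sparse norm. Donoho, Liu and MacGibbon (1990) showed that *linear* estimators see only a hull of the parameter set. Our lower bound is of a similar kind, but it holds for arbitrary nonlinear denoisers. To our knowledge it is new, as is the construction that proves it.

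Section 2 states the results, including versions for the slope and for multiple regression. Section 3 works out three examples, Section 4 concludes, and the Appendix contains the proofs.

## 2. DLS Estimates

### 2.1. Model structure and DLS estimates

All series are centered, which removes the intercept. They lie in the space $V$ of vectors in $\mathbb R^n$ with sum zero. We give $V$ the inner product $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|$ and closed unit ball $B$. We observe

$$x=\xi+\delta\qquad\text{and}\qquad y=\eta+\varepsilon, \tag{2.1}$$

where the signals $\xi$ and $\eta$ are fixed. The noise-free least squares slope is $\beta=\langle\xi,\eta\rangle/\|\xi\|^2$. The exact relation $\eta=\beta\xi$ is allowed but not required.

A *denoiser* is any measurable map from $V$ to $V$. Given denoisers $H_x$ and $H_y$, put $x^*=H_x(x)$ and $y^*=H_y(y)$. DLS estimates the three moments

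$$\|\xi\|^2,\ \langle\xi,\eta\rangle,\ \|\eta\|^2\qquad\text{by}\qquad \|x^*\|^2,\ \langle x^*,y^*\rangle,\ \|y^*\|^2. \tag{2.2}$$

The fitted slope $\hat\beta^*=\langle x^*,y^*\rangle/\|x^*\|^2$ (zero if $x^*=0$), the residual variance and the correlation are functions of (2.2). Let $\nu=\sigma/\sqrt n\le1$, where $\sigma>0$ is known.

**Assumption 1.** Each of $\delta$ and $\varepsilon$ belongs to the class $\mathcal N$ of random vectors $\zeta$ with $E\exp\langle a,\zeta\rangle\le\exp(\nu^2\|a\|^2/2)$ for all $a\in V$. Their joint law is otherwise arbitrary.

This covers normal errors whose covariance matrix has norm at most $\sigma^2$, and hence serial correlation and heteroscedasticity. Let $G$ be a standard normal vector in $V$. Centered i.i.d. $N(0,\sigma^2)$ errors have the law of $\nu G$.

**Assumption 2.** Both signals lie in a known compact set $K$ with $\max_{v\in K}\|v\|=1$. The set $K$ is either (i) convex and symmetric, or (ii) *solid*: in some orthonormal basis, $v\in K$ and $|v_i'|\le|v_i|$ for all $i$ imply $v'\in K$.

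Sparse vectors, $l_p$ and weak $l_p$ balls, and Besov bodies in a wavelet basis are solid. We write $\bar K$ for the convex hull of $K$.

The loss is the sum of the absolute errors in the three moments. We consider four minimax risks.

- $D(K)$ is the smallest maximal expected loss of (2.2) over all pairs $(H_x,H_y)$. The maximum is over $\xi,\eta\in K$ and all errors satisfying Assumption 1.
- $D_0(K)\le D(K)$ is the same quantity when $\delta$ and $\varepsilon$ are independent copies of $\nu G$.
- $M(K)\le D(K)$ is defined like $D(K)$, but over all estimators of the moments based on $(x,y)$.
- $R(K)$ is the minimax mean square error for estimating $\xi\in K$ from $\xi+\nu G$.

Below, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2. The best attainable rate

Let $w(T)=E\sup_{v\in T}\langle G,v\rangle$ be the Gaussian width of $T$. A closed symmetric convex set $L$ is a *convex sieve for $K$ at scale $r\ge\nu$* if

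$$K\subset L+rB\qquad\text{and}\qquad \nu\,w(L\cap rB)\le r^2. \tag{2.3}$$

Let $\rho(K)$ be the infimum of the scales at which such a sieve exists. Clearly $\rho(K)=\rho(\bar K)$.

**Theorem 1.** *Under Assumptions* 1 *and* 2,

$$D(K)\asymp\nu+\rho(K)^2 .$$

*More precisely, the following statements hold.*

(a) *If $L$ satisfies* (2.3) *and $H_x=H_y$ is the projection on $2L$, then $E\|x^*-\xi\|^2\le Cr^2$ and*

$$E\left|\langle x^*,y^*\rangle-\langle\xi,\eta\rangle-\langle\delta,\eta\rangle-\langle\varepsilon,\xi\rangle\right|\le Cr^2. \tag{2.4}$$

*Taking $y=x$ gives the same expansion for the variances. This part does not need Assumption* 2.

(b) *For every pair of denoisers, the maximal absolute bias of the estimates* (2.2) *is at least $c\rho(K)^2-\nu^2$.*

**Remark 1.** Fix $\sigma$ and consider a sequence of classes $K_n$. Some DLS estimator of the moments has maximal risk $O(n^{-1/2})$ if and only if $\rho(K_n)^2=O(n^{-1/2})$. Some DLS estimator has expansions (2.4) with remainders uniformly $o(n^{-1/2})$ in mean if and only if $\rho(K_n)^2=o(n^{-1/2})$. In that case, provided $\|\xi\|$ stays away from zero,

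$$\hat\beta^*-\beta=\{\langle\varepsilon-\beta\delta,\xi\rangle+\langle\delta,\eta-\beta\xi\rangle\}/\|\xi\|^2+o_p(n^{-1/2}).$$

For independent normal errors the leading term is normal, and its variance is the Cramér–Rao bound for $\beta$ with unrestricted signals.

**Remark 2.** To prove (b), we construct a random series that has two descriptions. Unconditionally it is pure noise, so $H_x$ must nearly erase it. Conditionally on a hidden $\tau\in K$, it is noise plus a signal that is correlated with $\tau$, so $H_x$ must preserve that correlation. The denoiser does not see $\tau$, and it can do both only if the correlation is small. For a suitably chosen law of $\tau$, a small correlation yields a convex sieve.

The next result compares DLS with unrestricted estimation.

**Theorem 2.** *Under Assumptions* 1 *and* 2,

(a) $M(K)\asymp\nu+R(K)$;

(b) $cR(\bar K)\le\rho(K)^2\le C\{R(\bar K)+\nu^2\}\log^{3/2}(e/\nu)$;

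(c) $D_0(K)\ge c\{\nu+R(K)\}$.

**Remark 3.** For convex $K$, the best DLS error is $\nu$ plus the *mean square* denoising error, up to the logarithmic factor. The root mean square bound is therefore far from the truth, and DLS is nearly minimax among all estimators. By (c), knowing that the errors are i.i.d. normal improves DLS by at most the same factor. For solid $K$, DLS pays $R(\bar K)$ where a joint estimator pays $R(K)$.

The same rates govern the slope. To keep the regressor away from zero, we add a baseline to the class.

**Theorem 3.** *Let Assumption* 1 *hold, let $K$ be as in Assumption* 2, *and let $u_0\in K$ be a unit vector. Suppose that $\xi,\eta\in3u_0+K$, and use the loss $\min(1,|\hat\beta-\beta|)$. The minimax risk over DLS slopes with a common denoiser $H_x=H_y$ is of order $\nu+\rho(K)^2$. The minimax risk over all slope estimators is of order $\nu+R(K)$.*

### 2.3. Generalization to multiple regression models

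Theorem 1(a) applies to every pair among a fixed number of series, so its upper bound carries over to multiple regression with a well-conditioned design. The lower bounds above use signals that are not exactly linearly related. Under an exact relation some classes allow faster rates, because a common linear smoother preserves the relation. We now show that an exact relation does not rescue sparse signals.

Consider the two-regressor model of Cai, Naik and Tsai (2000, Section 2.3),

$$\eta=\beta\xi+\gamma\tau,\qquad|\beta|,|\gamma|\le1. \tag{2.5}$$

Here $\xi$ and $\tau$ are orthonormal, and each has at most $s$ nonzero coefficients in a given orthonormal basis. We observe $\xi,\eta,\tau$ as $x,y,z$, with independent errors distributed as $\nu G$. Let $\hat\gamma^*$ be the coefficient of $z^*$ in the regression of $y^*$ on $x^*$ and $z^*$. We need a uniform version of the consistency assumption in that paper.

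**Assumption 3.** Each of the three denoisers has mean square error at most $q_n$ throughout the model, where $s/n\le q_n\to0$.

**Theorem 4.** *In model* (2.5), *with $\sigma$ fixed, any three denoisers satisfying Assumption* 3 *have*

$$\sup E|\hat\gamma^*-\gamma|\ge\{\sigma/\sqrt2-o(1)\}\{(s/n)\log(1/q_n)\}^{1/2}.$$

**Remark 4.** Thus no uniformly consistent denoisers give uniform root-$n$ accuracy, even when $s=1$. Minimax denoisers have $q_n$ of order $(s/n)\log(n/s)$, and the bound is then of order $q_n^{1/2}$. In this model the root mean square bound cannot be improved. The joint estimator in the proof of Theorem 2(a) has error $O_p(n^{-1/2}+q_n)$ for the same $q_n$.

## 3. Examples

In this section $\sigma$ is fixed, $n\to\infty$, and constants may depend on $\sigma$ and on the smoothness $\kappa$. We use standard values of $R(K)$ from Johnstone (2019) and Birgé and Massart (2001). In each example $D(K)\asymp D_0(K)$, so the DLS rates also hold for i.i.d. normal errors of known variance.

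### 3.1. Smooth signals

Let $K=\{v:\sum_jj^{2\kappa}v_j^2\le1\}$ in an orthonormal basis, with $\kappa>0$. The span of the first $k$ basis vectors is a sieve at scale $r$ if $r^2=k^{-2\kappa}+k\nu^2$. Since $R(K)\asymp n^{-2\kappa/(2\kappa+1)}$, Theorems 1 and 2 give

$$D(K)\asymp D_0(K)\asymp M(K)\asymp n^{-1/2}+n^{-2\kappa/(2\kappa+1)}.$$

A linear smoother is optimal, and root-$n$ accuracy is possible exactly when $\kappa\ge1/2$.

### 3.2. Sparse signals and pulsing schedules

Let $K$ consist of the vectors in $B$ with at most $s=o(n)$ nonzero wavelet coefficients. Take $L=\bar K$, which has $w(L)\le C\{s\log(n/s)\}^{1/2}$. Together with the lower bound in Appendix A.6, this gives

$$D(K)\asymp D_0(K)\asymp\{(s/n)\log(n/s)\}^{1/2},\qquad M(K)\asymp n^{-1/2}+(s/n)\log(n/s). \tag{3.1}$$

Next let $K$ consist of the centered step sequences that are bounded by 1 and have at most $m$ jumps, where $3\le m=o(n)$. This class is neither convex nor solid, but the upper bounds in Theorems 1(a) and 2(a) apply to it.

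Take $L$ to be the centered sequences bounded by 1 with total variation at most $2m$. Its entropy at radius $t$ is at most $Cm/t$ (van der Vaart and Wellner (1996, Theorem 2.7.5)). Dudley's bound then gives $w(L\cap rB)\le C\sqrt{mr}$. Together with Appendix A.6, this yields

$$D(K)\asymp D_0(K)\asymp n^{-1/2}+(m/n)^{2/3},\qquad M(K)\le C\{n^{-1/2}+(m/n)\log(n/m)\}. \tag{3.2}$$

Total variation denoising is therefore rate-optimal for DLS, and no segmentation or wavelet method improves on it. DLS can be root-$n$ accurate if and only if $m=O(n^{1/4})$. A joint estimator remains so for $m$ up to order $n^{1/2}/\log n$.

## 4. Conclusion

Under Assumptions 1 and 2, the best way to denoise series separately for a later regression is to project them on a convex sieve. This is nearly minimax on convex classes. On sparse and pulsing signals it can be polynomially worse than joint estimation, and no other denoiser repairs the loss. Suppliers of such data should release the raw series as well.

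Our denoisers use $K$ and $\sigma$, and we have not studied adaptation. We also have not determined the best power of the logarithm in Theorem 2(b).

## Appendix. Proofs

### A.1. Standard facts

We identify $V$ with $\mathbb R^{n-1}$ through an orthonormal basis. A set is *$t$-separated* if its points are more than $t$ apart. For a random vector $X$, write $\mathrm{sd}(X)=(E\|X-EX\|^2)^{1/2}$.

**(F1)** If $0\in T\subset rB$ and $\zeta\in\mathcal N$, then $E(\sup_{v\in T}\langle\zeta,v\rangle)^2\le C\nu^2\{w(T)+r\}^2$. This is Talagrand's comparison inequality (Vershynin (2018, Section 8.6)).

**(F2)** If $S$ is $t$-separated, then $w(S)\ge c_0t\sqrt{\log|S|}$. This is Sudakov's inequality (Vershynin (2018, Section 7.4)).

**(F3)** If $U$ has density $e^{-\phi}$ with $\nabla^2\phi\ge bI$, $b>0$, then $\mathrm{Cov}(U)\le I/b$ (Brascamp and Lieb (1976)). Applying this to exponential tilts gives $E\exp\langle a,U-EU\rangle\le\exp\{\|a\|^2/(2b)\}$.

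**(F4)** Suppose that a law has a log-concave density with respect to the law of $G$. Then the unique gradient of a convex function that maps $G$ to this law is 1-Lipschitz (Caffarelli (2000)).

**(F5)** For independent pairs $(X_j,Y_j)$, the maximal correlation of $(X_j)_j$ and $(Y_j)_j$ is the largest maximal correlation of a single pair (Witsenhausen (1975)).

### A.2. The proof of Theorem 1(a)

Choose $\xi_0,\eta_0\in L$ within distance $r$ of $\xi,\eta$. Put $h=x^*-\xi_0\in3L$ and $W=\sup_{v\in L\cap rB}\langle\delta,v\rangle$. By (F1) and (2.3), $EW^2\le Cr^4$. Since $h/\max(3,\|h\|/r)\in L\cap rB$, we have $\langle\delta,h\rangle\le W(3+\|h\|/r)$.

The projection satisfies $\langle x-x^*,l-x^*\rangle\le0$ for all $l\in2L$. Taking $l=\xi_0\pm\eta_0$ gives

$$|\langle x-x^*,\eta_0\rangle|\le\langle x-x^*,h\rangle\le3W+(W/r+r)\|h\|-\|h\|^2.$$

Hence

$$|\langle x-x^*,\eta_0\rangle|+\|h\|^2/2\le3W+(W/r+r)^2/2,$$

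and the right side has mean at most $Cr^2$. In particular, $E\|x^*-\xi\|^2\le Cr^2$.

Now write

$$\langle x^*-x,\eta\rangle=\langle x^*-x,\eta_0\rangle+\langle x^*-\xi,\eta-\eta_0\rangle-\langle\delta,\eta-\eta_0\rangle.$$

Since $\nu\le r$, this gives $E|\langle x^*-x,\eta\rangle|\le Cr^2$. The same bounds hold with the two series exchanged. The remainder in (2.4) equals

$$\langle x^*-x,\eta\rangle+\langle y^*-y,\xi\rangle+\langle x^*-\xi,y^*-\eta\rangle,$$

which proves (a). It follows that $D(K)\le C\{\nu+\rho(K)^2\}$.

### A.3. The proof of Theorem 1(b)

Rescale so that $\nu=1$; the radius of $K$ plays no role here. Let $\Gamma<\infty$ be the maximal absolute bias. We must show that $\rho(K)^2\le C(\Gamma+1)$.

**Step 1. Consequences of small bias.** The zero signal belongs to $K$ and the zero error belongs to $\mathcal N$. Hence, for $\xi,\tau\in K$ and $\zeta\in\mathcal N$,

$$\langle\xi,\tau\rangle\le\Gamma+E\langle H_x(\xi+\zeta),H_y(\tau)\rangle,\qquad E\|H_x(\zeta)\|^2\le\Gamma. \tag{A.1}$$

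Noise-free data also give, for $\tau,\tau'\in K$,

$$\|H_x(\tau)-H_y(\tau)\|^2\le4\Gamma,\qquad\langle H_x(\tau),H_y(\tau')\rangle\le\langle\tau,\tau'\rangle+\Gamma.$$

Let $\tau$ be any random element of $K$, and put $a_x=EH_x(\tau)$ and $a_y=EH_y(\tau)$. Average the last two inequalities over $\tau$ and an independent copy $\tau'$. This gives

$$\|a_y\|^2\le\|a_x-a_y\|^2+2\langle a_x,a_y\rangle\le6\Gamma+2\|E\tau\|^2. \tag{A.2}$$

**Step 2. The hidden signal.** For a probability measure $\pi$ on $K$, define

$$Z_\pi(u)=\int e^{\langle u,v\rangle}\pi(dv),\qquad\Psi(\pi)=E\{1/Z_\pi(G)\}.$$

The functional $\Psi$ is convex and weakly continuous, so it has a minimizer $\pi$. By averaging, we may take $\pi$ symmetric and, in the solid case, invariant under all sign changes of the coordinates. Then $F=\log Z_\pi$ is smooth, even and convex, with $F(0)=0$ and $\nabla F(u)\in\bar K$.

Let $U$ have density $e^{-F}/\Psi(\pi)$ with respect to the law of $G$. The derivative of $\Psi$ at $\pi$ toward the point mass at $v\in K$ is nonnegative. Thus $E\{e^{\langle G,v\rangle}/Z_\pi(G)^2\}\le\Psi(\pi)$, that is,

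$$E\exp\{\langle U,v\rangle-F(U)\}\le1. \tag{A.3}$$

By convexity, (A.3) holds for all $v\in\bar K$.

Given $U$, draw $\tau$ from the law $e^{\langle U,v\rangle-F(U)}\pi(dv)$. Then $E(\tau|U)=\nabla F(U)$. Put

$$A=E\langle U,\tau\rangle=E\langle U,\nabla F(U)\rangle.$$

Convexity of $F$ gives $A\ge EF(U)\ge0$. Given $\tau$, the Lebesgue density of $U$ is proportional to

$$\exp\{\langle u,\tau\rangle-2F(u)-\|u\|^2/2\}. \tag{A.4}$$

Let $G'$ be a standard normal vector independent of $(U,\tau)$. Define

$$Y=U+G',\qquad X=Y/3,\qquad\xi_\tau=E(X|\tau).$$

By (F3) and symmetry, $X\in\mathcal N$. By (F3) and (A.4), $X-\xi_\tau\in\mathcal N$ conditionally on $\tau$.

We claim that $\xi_\tau\in K$. In the convex case, integration by parts in (A.4) gives

$$E(U|\tau)=\tau-2E\{\nabla F(U)|\tau\}\in3K.$$

In the solid case, condition on $\tau$ and on all coordinates of $U$ except the $i$th. Then $U_i$ has density proportional to $e^{\tau_it}g(t)$, where $g$ is even and $(-\log g)''\ge1$. As a function of $\tau_i$, its mean vanishes at zero. The derivative of this mean is a variance, which lies in $[0,1]$ by (F3). Thus $|E(U_i|\tau)|\le|\tau_i|$, and the claim follows.

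**Step 3. Bounding $A$.** Let $T(y)=E(\tau|Y=y)=E\{\nabla F(U)|Y=y\}$. Given $Y=y$, the density of $U$ is proportional to $\exp\{\langle u,y\rangle-F(u)-\|u\|^2\}$. Integration by parts gives

$$T(y)=y-2E(U|Y=y).$$

So $T(0)=0$, and by (F3) the Jacobian $I-2\,\mathrm{Cov}(U|Y=y)$ lies between $0$ and $I$. Integrating along the segment from $0$ to $y$ shows that $T(y)=\Sigma_yy$ for a symmetric matrix $0\le\Sigma_y\le I$. Consequently,

$$E\|T(Y)\|^2\le E\langle T(Y),Y\rangle=E\langle\nabla F(U),U+G'\rangle=A. \tag{A.5}$$

Apply the first part of (A.1) conditionally on $\tau$, and average. Then use the Cauchy–Schwarz inequality, the second part of (A.1) with $\zeta=X$, (A.2) conditionally on $X$, and (A.5). We obtain

$$A/3=E\langle\xi_\tau,\tau\rangle\le\Gamma+E\langle H_x(X),E\{H_y(\tau)|X\}\rangle\le\Gamma+\{\Gamma(6\Gamma+2A)\}^{1/2}.$$

The square root is at most $3\Gamma+(6\Gamma+2A)/12$. Hence $A\le27\Gamma$.

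**Step 4. A width inequality.** By (F4), we can write $U=\nabla\phi(G)$ with $\phi$ convex and $\nabla\phi$ 1-Lipschitz. By uniqueness and symmetry, $\nabla\phi$ is odd, so $\nabla\phi(0)=0$. A 1-Lipschitz gradient of a convex function that vanishes at zero satisfies $\langle\nabla\phi(g),g\rangle\ge\|\nabla\phi(g)\|^2$.

Integration by parts gives $E\langle U,U+\nabla F(U)\rangle=n-1=E\|G\|^2$. Therefore

$$E\|G-U\|^2\le E\|G\|^2-E\|U\|^2=A.$$

For a finite set $S\subset\bar K$, (A.3) and Jensen's inequality give $E\max_{v\in S}\langle U,v\rangle\le\log|S|+EF(U)$. Writing $G=U+(G-U)$, we conclude that

$$w(\mathrm{conv}(S)\cap rB)\le\log|S|+A+r\sqrt A. \tag{A.6}$$

**Step 5. Local entropy of the hull.** Put $\theta=(c_0/20)^2$ and $r=C_1\sqrt{A+1}$. Take $C_1$ so large that $\theta r^2\ge1$ and $A+r\sqrt A<2\theta r^2$.

Suppose that $\bar K\cap rB$ contains an $r/5$-separated set with at least $e^{\theta r^2}$ points. Pass to a subset $S$ with $\theta r^2\le\log|S|\le2\theta r^2$. Then (F2) and (A.6) give

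$$4\theta r^2\le2\theta r^2+A+r\sqrt A,$$

which is false. Hence every such set has fewer than $e^{\theta r^2}$ points.

Let $P(t)$ be the largest size of a $t$-separated subset of $\bar K$. Cover $\bar K$ by $P(2r)$ balls of radius $2r$ with centers $z\in\bar K$. The map $v\mapsto(v-z)/2$ sends the part of $\bar K$ in such a ball into $\bar K\cap rB$. It follows that

$$P(2r/5)\le e^{\theta r^2}P(2r). \tag{A.7}$$

**Step 6. The sieve.** We count sums of separated sets, in the manner of Artstein, Milman and Szarek (2004, Lemma 10). Let $Q\subset\bar K/4$ be $r/2$-separated with $|Q|=P(2r)$. Let $S\subset\bar K$ be maximal subject to

$$v-v'\notin\bar K/2+(r/2)B\qquad\text{for distinct }v,v'\in S.$$

The $|S||Q|$ points $v+q$, with $v\in S$ and $q\in Q$, are $r/2$-separated and lie in $(5/4)\bar K$. Thus $|S|P(2r)\le P(2r/5)$, and (A.7) gives $\log|S|\le\theta r^2$.

By maximality, $\bar K\subset S+\bar K/2+(r/2)B$. Comparing support functions gives

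$$\bar K\subset L+rB,\qquad\text{where }L=2\,\mathrm{conv}(S\cup-S).$$

By (A.6), $w(L\cap r'B)\le2\theta r^2+2+2A+r'\sqrt A$. This is at most $r'^2$ when $r'=Cr$. Hence $\rho(K)^2\le C(A+1)\le C(\Gamma+1)$, which proves (b).

Finally, return to the original scale, and let $u_0\in K$ be a unit vector. With normal errors, the signals $u_0$ and $(1-\nu)u_0$ have Kullback–Leibler divergence $1/2$. Their squared norms differ by at least $\nu$. Le Cam's two-point bound gives

$$\min\{M(K),D_0(K)\}\ge c\nu. \tag{A.8}$$

Since $\nu^2\le\nu$, part (b) and (A.8) give $D(K)\ge c\{\nu+\rho(K)^2\}$. This completes the proof of Theorem 1.

### A.4. The proof of Theorem 2

**Upper bound in (a).** We use only that $K\subset B$ is compact and star-shaped about zero. By scaling, the minimax mean square error at noise level $16\nu$ is at most $256R(K)$. Put $t^2=2048R(K)+\nu^2$. At that noise level, the points of any $t$-separated set $S\subset K$ can be told apart with error probability at most $1/2$. Fano's inequality gives

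$$|S\cap(z+bB)|\le4\exp\{b^2/(256\nu^2)\}\qquad(z\in V,\ b>0). \tag{A.9}$$

Integrating (A.9) yields $\sum_{v\in S}\exp\{-\|v-z\|^2/(128\nu^2)\}\le8$.

Take $S$ maximal. For $z\in S$ and $\zeta\in\mathcal N$, set

$$W_\zeta(z)=\max_{v\in S}\{|\langle\zeta,v-z\rangle|-\|v-z\|^2/8\}.$$

The preceding sum gives $E\exp\{W_\zeta(z)/(8\nu^2)\}\le16$. Hence $EW_\zeta(z)\le C\nu^2$.

Let $\hat\xi,\hat\eta,\xi_0,\eta_0$ be the points of $S$ nearest to $x,y,\xi,\eta$. The inequality $\|\hat\xi-\xi_0\|^2\le2\langle x-\xi_0,\hat\xi-\xi_0\rangle$ gives

$$\|\hat\xi-\xi_0\|^2\le4W_\delta(\xi_0)+8t^2,$$

and likewise for $\hat\eta$. Estimate $\langle\xi,\eta\rangle$ by the usual first-order correction $\langle x,\hat\eta\rangle+\langle\hat\xi,y\rangle-\langle\hat\xi,\hat\eta\rangle$. Its error is

$$\langle\delta,\hat\eta\rangle+\langle\varepsilon,\hat\xi\rangle-\langle\hat\xi-\xi,\hat\eta-\eta\rangle.$$

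We have $|\langle\delta,\hat\eta\rangle|\le|\langle\delta,\eta_0\rangle|+W_\delta(\eta_0)+\|\hat\eta-\eta_0\|^2/8$, and similarly for the second term. So the mean absolute error is at most $C(\nu+t^2)$. Taking $y=x$ handles the variances.

**Lower bound in (a).** Draw $\xi$ from a least favorable prior for $R(K)$, and put $X=\xi+\nu G$. Draw $\xi'$ from the posterior given $X$. Both $X-\xi$ and $X-\xi'$ have the law of $\nu G$. Hence $\zeta=(\xi-\xi')/2$ belongs to $\mathcal N$, and $E\|\zeta\|^2=R(K)/2$. In the convex case, $\zeta\in K$.

In the solid case, replace $\zeta_i$ by $\omega_i\zeta_i1\{|\xi_i|\ge|\xi_i'|\}$, where the $\omega_i$ are independent random signs. The new vector lies in $K$. By exchangeability, its mean squared norm is at least $R(K)/4$. It belongs to $\mathcal N$, because its moment generating function is at most

$$E\prod_i\cosh(a_i\zeta_i)=E\exp\Big(\sum_i\omega_ia_i\zeta_i\Big)\le\exp(\nu^2\|a\|^2/2).$$

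In both cases we have a random vector that is an admissible error and takes its values in $K$. An estimator of $\|\xi\|^2$ cannot tell whether this vector is pure noise or a noise-free signal. Hence $M(K)\ge R(K)/8$. Combining this with (A.8) proves (a).

**Part (b).** The first inequality is Theorem 1(a) applied to $\bar K$.

For the second, define $t$ as above with $\bar K$ in place of $K$. Since $\rho(K)\le1$, we may assume $t<1$. Put $J=\lceil\log_2(1/t)\rceil$. Let $b\ge t$ and $z\in\bar K$. Contracting toward $z$ and applying (A.9) shows that a $b$-separated subset of $\bar K\cap(z+2bB)$ has at most $\exp(2t^2/\nu^2)$ points. Iterating over $J$ scales gives a symmetric $t$-net $S\subset\bar K$ with

$$\log|S|\le k:=3Jt^2/\nu^2.$$

Let $L=\mathrm{conv}(S)$. We need a width bound of the type proved by Milman and Szarek (2000), and we derive it by Maurey's sampling method.

Write $v\in L\cap rB$ as $E\tau_0$, with $\tau_0$ a random element of $S$. Let $\bar\tau_j$ be the average of four independent copies of $\tau_j$, and let $\tau_{j+1}$ be the point of $S$ nearest to $\bar\tau_j$. The residuals $\bar\tau_j-\tau_{j+1}$ lie in a set $Q\subset tB$ that does not depend on $v$ and has $|Q|\le e^{4k}$.

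We have $\mathrm{sd}(\tau_{j+1})\le\mathrm{sd}(\tau_j)/2+t$, so $\mathrm{sd}(\tau_J)\le3t$. Also

$$v=E\tau_J+\sum_{j<J}E(\bar\tau_j-\tau_{j+1}).$$

Thus $E\|\tau_J\|\le r+(J+3)t$, and for every $g\in V$,

$$\langle g,v\rangle\le\{r+(J+3)t\}\max_{z\in S\setminus\{0\}}\langle g,z/\|z\|\rangle+J\max_{q\in Q}\langle g,q\rangle.$$

It follows that $\nu\,w(L\cap rB)\le Ct\sqrt J\,(r+Jt)$. So (2.3) holds with $r=CtJ^{3/4}$, and $J\le C\log(e/\nu)$.

**Part (c).** Let $\Gamma$ be the maximal risk of $(H_x,H_y)$ under independent normal errors, and put $\Phi(v)=EH_y(v+\nu G)$. The quantity $E\|x^*-y^*\|^2$ is within $2\Gamma$ of $\|\xi-\eta\|^2$. Taking $\eta=\xi$ and using independence gives

$$E\|x^*-\Phi(\xi)\|^2+E\|y^*-\Phi(\xi)\|^2\le2\Gamma.$$

For general $\xi,\eta\in K$, the triangle inequality now gives

$$\|\xi-\eta\|\le\|\Phi(\xi)-\Phi(\eta)\|+3\sqrt{2\Gamma}.$$

Let $\hat\xi\in K$ minimize $\|x^*-\Phi(\cdot)\|$ to within $\sqrt\Gamma$. Then $E\|\hat\xi-\xi\|^2\le C\Gamma$, so $R(K)\le C\Gamma$. Together with (A.8), this proves (c).

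### A.5. The proof of Theorem 3

Put $u=3u_0$. Signals in $u+K$ have norms in $[2,4]$, and the slope $\beta(\xi,\eta)$ lies in $[1/8,2]$. The slope loss is therefore at most a constant times the moment loss.

For the DLS upper bound, apply Theorem 1(a) to $4\bar K\supset u+K$, noting that $\rho(4\bar K)\le4\rho(K)$. For the unrestricted upper bound, apply Theorem 2(a) to $x-u$ and $y-u$. The remaining terms $\langle\xi,u\rangle$ and $\langle\eta,u\rangle$ are estimated by $\langle x,u\rangle$ and $\langle y,u\rangle$.

For the lower bounds, let a slope estimator $b(\cdot,\cdot)$ have maximal risk $\Delta$. Let $e$ be the sum of its losses at the five admissible data pairs $(x,u)$, $(u,x)$, $(y,u)$, $(u,y)$ and $(x,y)$. Then $Ee\le5\Delta$. We use the identities

$$\|\xi\|^2=9\,\frac{\beta(u,\xi)}{\beta(\xi,u)},\qquad\langle\xi,\eta\rangle=\beta(\xi,\eta)\|\xi\|^2,\qquad\langle\xi,u\rangle=9\beta(u,\xi), \tag{A.10}$$

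and their analogues for $\eta$. Substitute $b$ for $\beta$ and truncate the results to $[0,25]$. This estimates all inner products among $\xi,\eta,u$ with error at most $Ce$. It therefore estimates the moments of $\xi-u$ and $\eta-u$ with risk at most $C\Delta$. Hence $M(K)\le C\Delta$.

Now let $b$ be the DLS slope for a denoiser $H$. If $H(u)=0$, then $\Delta=1$ and there is nothing to prove. Otherwise rescale $H$ so that $\|H(u)\|=3$, which leaves $b$ unchanged.

When $e$ is below a small constant, (A.10) holds exactly for $b$ and the vectors $H(x),H(y),H(u)$. These vectors then have norms at most 5. Put $H'=H1\{\|H\|\le5\}$. All inner products among $H'(x),H'(y),H'(u)$ have error at most $Ce$, whatever the value of $e$. So the denoiser $v\mapsto H'(u+v)-H'(u)$ has moment risk at most $C\Delta$ on $K$. Hence $D(K)\le C\Delta$, and Theorems 1 and 2 complete the proof.

### A.6. The proofs of Theorem 4 and of the lower bounds in (3.1) and (3.2)

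Let $e_{j,i}$, $1\le j\le s$, $1\le i\le N$, be orthonormal. Put

$$\tau=s^{-1/2}\sum_j\omega_je_{j,I_j},$$

where the signs $\omega_j$ and the positions $I_j$ are independent and uniform. For a fixed vector $z_0$ and $a>0$, let $\gamma=a\nu\sqrt s$ and $Y_\pm=z_0\pm\gamma\tau+\nu G$.

**Lemma 1.** *For square-integrable $V$-valued functions $f$ and $g$,*

$$E\langle f(Y_+),g(\tau)\rangle-E\langle f(Y_-),g(\tau)\rangle\le2e^{3a^2/4}N^{-1/2}\,\mathrm{sd}\{f(Y_+)\}\,\mathrm{sd}\{g(\tau)\}.$$

*Proof.* The vectors $Y_+$ and $Y_-$ have the same law. Working coordinate by coordinate, it suffices to bound the maximal correlation of $\tau$ and $Y_+$ by $e^{3a^2/4}N^{-1/2}$. By (F5), we may take $s=1$.

For each of the $2N$ values $v$ of $\tau$, let $\Lambda_v$ be the likelihood ratio of $Y_+$ against $z_0+\nu G$. By symmetry, the average of the $\Lambda_v$ is at least $e^{-a^2/2}$. Under the reference law, $E\Lambda_v\Lambda_{v'}=e^{a^2\langle v,v'\rangle}$. For a real function $\varphi(\tau)$ with mean zero and variance one, we therefore have

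$$E[E\{\varphi(\tau)|Y_+\}^2]\le\frac{e^{a^2/2}}{(2N)^2}\sum_{v,v'}\varphi(v)\varphi(v')\{e^{a^2\langle v,v'\rangle}-1\}\le\frac{e^{3a^2/2}}{2N}.$$

The last step holds because the matrix in braces has absolute row sums $e^{a^2}-e^{-a^2}$. This proves the lemma.

**Theorem 4.** Take $\xi$ to be one basis vector, and form the $e_{j,i}$ from the others, with $N=\lfloor(n-2)/s\rfloor$. Let $\beta=1$ and $a^2=\frac12\log(1/q_n)$. Give $\tau$ the coefficient $\pm\gamma$, noting that $\gamma\le\sigma a\sqrt{q_n}\to0$. Let $\Delta=\sup E|\hat\gamma^*-\gamma|$ be the maximal risk over the model.

Let $z^*_\perp$ be the residual of $z^*$ on $x^*$. Then $\hat\gamma^*=\langle y^*,p\rangle$, where $p=z^*_\perp/\|z^*_\perp\|^2$. By Assumption 3 and Chebyshev's inequality, $p$ is defined and $\|p\|\le2$ with probability $1-O(q_n)$. Replace $p$ by zero otherwise. This increases the risk by at most $o(\gamma)$.

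Given $\tau$, the vectors $p$ and $y$ are independent. Apply Lemma 1 with $z_0=\xi$, $f=H_y$ and $g(\tau)=E(p|\tau)$. Here $\mathrm{sd}(g)\le2$ and $\mathrm{sd}(f)\le\sqrt{q_n}+\gamma=O(a\sqrt{q_n})$. We get

$$\gamma-\Delta-o(\gamma)\le O\big(q_n^{-3/8}\sqrt{s/n}\;a\sqrt{q_n}\big)=o(\gamma).$$

Since $\gamma=(\sigma/\sqrt2)\{(s/n)\log(1/q_n)\}^{1/2}$, the theorem follows.

**The examples.** Suppose that $K$ contains $\pm\gamma\tau$ and $b\tau$ for every value of $\tau$, where $\gamma\le b$. Take $\xi=\pm\gamma\tau$ and $\eta=b\tau$, with independent normal errors. Let $\Gamma$ be the maximal moment risk of a pair of denoisers. Lemma 1 with $z_0=0$, $f=H_x$ and $g(\tau)=E(y^*|\tau)$ gives

$$\gamma b\le\Gamma+e^{3a^2/4}N^{-1/2}\{(\gamma^2+\Gamma)(b^2+\Gamma)\}^{1/2}.$$

If $\Gamma\le\gamma b/2$, this forces $\gamma/b\le9e^{3a^2/2}/N$. Therefore

$$D_0(K)\ge\gamma b/2\qquad\text{whenever}\qquad9e^{3a^2/2}/N<\gamma/b\le1. \tag{A.11}$$

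For sparse signals, take $b=1$, $N=\lfloor(n-1)/s\rfloor$ and $a^2=\frac14\log N$. Then $\gamma\asymp(N^{-1}\log N)^{1/2}$ and $e^{3a^2/2}/N=N^{-5/8}$. So (A.11) applies for large $n$ and gives the lower bound in (3.1).

For pulsing schedules, take $s=\lfloor m/3\rfloor$, $a=1$ and $N=\lceil C_2(n/s)^{1/3}\rceil$. Let the $e_{j,i}$ be normalized Haar functions on $sN$ disjoint intervals of length $2\lfloor n/(2sN)\rfloor$. Choose $b\asymp N^{-1/2}$ so that $b\tau$ has height one. It has at most $3s\le m$ jumps, so it lies in $K$. Now $\gamma/b\asymp(sN/n)^{1/2}\to0$, and (A.11) applies if $C_2$ is large. It gives $D_0(K)\ge c(m/n)^{2/3}$. The term $n^{-1/2}$ follows from the two-point argument for (A.8), applied to a signal with one jump. This completes the proofs.
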